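\documentclass{llncs}
\usepackage{amsmath,amssymb}

\let\epsilon\varepsilon
\let\phi\varphi
\def\E{\mathbf E}
\def\NN{\mathcal N}

\begin{document}
\title{On pattern recognition with few questions to the halting problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A labelling function with a program of length $k$ can be learned with error
$\epsilon$ from $O(k/\epsilon)$ examples, without knowing $k$ or $\epsilon$.
Ryabko showed that computable predictors admit no computable bound at all. We
find the sample complexity between these extremes, for predictors that may ask
$q$ questions to the halting problem. At confidence above $1-2^{-q}$ its optimal
order in $u=k/\epsilon$ is $u^{1+1/(2^q-1)}/\log u$. If the questions must be
asked before the object to be classified is seen, the optimal order is
$u^{1+1/(2^q-1)}$, and no other oracle does better. At lower confidence the
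exponent is a step function of the confidence. For the linear bound,
$\log\log n-O(1)$ questions on samples of size $n$ are necessary and sufficient.

As a consequence, for algorithms that have no oracle but may diverge, with
divergence counted as an error, the optimal order is $u^2/\log u$ at any fixed
confidence above $1/2$.
\end{abstract}

\section{Introduction}\label{sec:intro}
A pattern recognition method is shown some objects together with their labels,
and has to guess the label of a new object. In the statistical model the objects
are independent and have a common unknown distribution, and the labels are the
values of an unknown function $\eta$. The sample complexity is the number of
examples after which the probability of a wrong guess is at most $\epsilon$,
with confidence $1-\delta$.

Ryabko \cite{rya} studied the case where $\eta$ is an arbitrary program that
labels binary strings of some fixed length. If this program has $k$ bits, then
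choosing the shortest program that fits the data gives sample complexity linear
in $k$. By Occam's razor \cite{occam} it is $O(u)$ for fixed $\delta$, where
$u=k/\epsilon$. This rule needs to know neither $k$ nor $\epsilon$, but it is
not computable. The main theorem of \cite{rya} says that the sample complexity
of a computable predictor exceeds every computable function of $k$.

Here we ask how far these two results can be moved towards each other. The
shortest consistent program can be found by asking whether certain computations
halt. We allow only $q$ such questions. As in \cite{rya}, the predictor is not
told $k$ or $\epsilon$. We require its guarantee to hold for all sample sizes
above the stated bound; Section~\ref{sec:tight} explains why this matters.

The negative result does not survive a single question, but no constant number
of questions restores the positive one. For $q\ge1$ and $0<\delta<1$ put
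\begin{equation}\label{eq:m}
 m:=\Big\lfloor\frac{2^q-1}{1-\delta}\Big\rfloor .
\end{equation}
We show that the optimal order of the sample complexity is
$$
 u^{1+1/m}\qquad\text{or}\qquad u^{1+1/m}/\log u ,
$$
according to whether the questions are asked before or after the new object is
seen. By an optimal order $f(u)$ we mean that $O(f(u))$ is attained and
$o(f(u))$ is not. The lower bounds hold for every $\delta$. The upper bounds
hold whenever the fraction in (\ref{eq:m}) is not an integer, in particular for
all $\delta<2^{-q}$. Thus at high confidence one, two and three questions give
the exponents $2$, $4/3$ and $8/7$. We also show that the bound $O(u)$ is
attainable exactly when $\log\log n-O(1)$ questions are allowed on samples of
size $n$.

The lower bounds use only uniform distributions, and they remain true if the
examples are chosen actively by an algorithm. They come from a construction in
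rounds. Each round offers a smaller family of simpler functions and waits until
the predictor changes its mind in order to learn them. To match the logarithmic
factor we need a voting rule that may abstain and that works while the list of
voters is still being enumerated.

The closest later work is by Soloveichik \cite{sol}, whose learners decide for
themselves when to stop sampling. He proves that computable learners of all
total recursive classifiers have no distribution-free sample bounds, whereas
unlimited access to the halting problem gives a linear bound. His hard function
simulates the learner, as ours does. Computable learning of a fixed class is
studied in \cite{aga,ste,del}, and \cite{ack} measures the non-computability of
learners by Weihrauch reducibility. To our knowledge, the trade-off between the
number of oracle questions and the number of examples has not been determined
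before.

Counting questions to an oracle is a classical subject in recursion theory
\cite{gm}, and Lemma~\ref{lem:approx} below is a standard tool from it. Related
problems have been studied for learning in the limit \cite{gp} and for
computing Kolmogorov complexity \cite{enum}. Exponentially weighted votes with
abstention were analysed by Freund, Mansour and Schapire \cite{fms}, and Sayedi,
Zadimoghaddam and Blum \cite{szb} traded mistakes against abstentions. In both
works the class of hypotheses is known in advance. Lemma~\ref{lem:vote} adapts
these ideas to a list whose end cannot be detected.

\section{Preliminaries}\label{sec:pre}
Write $X_t:=\{0,1\}^t$, $Y:=\{0,1\}$ and $z^+:=\max(z,0)$. Logarithms are binary
unless written as $\ln$.

Following \cite{rya}, a \emph{labelling function} is a partial recursive
function $\eta$ with values in $Y$ whose domain is $X_t$ for some $t$. We
identify it with its finite table. Programs are non-empty binary strings, and
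the \emph{length} $l(\eta)\ge1$ is the length of a shortest program for $\eta$.
As usual, we assume that data can be inserted into programs at linear cost: for
every partial recursive map $p\mapsto\eta_p$ from strings to tables there is a
constant $c$ such that
\begin{equation}\label{eq:length}
 l(\eta_p)\le c\,(|p|+1)
\end{equation}
whenever $\eta_p$ is defined.

A \emph{sample} of size $n$ is a sequence $S=(x_1,y_1,\dots,x_n,y_n)$ with
$x_i\in X_t$ and $y_i=\eta(x_i)$. A \emph{predictor} $\phi$ assigns a label
$\phi(S,x)\in Y$ to every sample $S$ and object $x\in X_t$. It may be
randomized. In that case it also receives a seed, uniformly distributed on a
finite set computed from $n$ and $t$. The seed is the same for all $x$, and we
omit it from the notation.

Let $q=q(n)$ be a total recursive function, possibly constant. We consider two
kinds of \emph{$q$-predictors}.
\begin{itemize}
\item An \emph{early} $q$-predictor is given by a machine that reads $S$, asks
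at most $q(n)$ membership questions to an oracle set, and prints the table of
$\phi(S,\cdot)$. The oracle may be any set.
\item A \emph{late} $q$-predictor is given by a machine that reads $S$ and $x$,
asks at most $q(n)$ questions to the halting problem, and prints $\phi(S,x)$.
\end{itemize}
The questions may be adaptive, and the machine need not halt if it is given
wrong answers. The computable predictors of \cite{rya} are the deterministic
$0$-predictors. Throughout,
$$
 r:=2^{q(n)}-1 .
$$
To treat both kinds together we put $\Lambda(z):=1$ for early predictors and
$\Lambda(z):=\log z$ for late ones.

Finally, run all programs of length at most $\kappa$ in parallel on all objects
of $X_t$. Whenever a program has halted on all of them with values in $Y$, append
its table to a list. We denote this list by $H_{t,\kappa}$. It has fewer than
$2^{\kappa+1}$ terms and contains every labelling function on $X_t$ of length
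at most $\kappa$.

\section{Main results}\label{sec:main}
For a labelling function $\eta$ on $X_t$ let
$$
 \delta_n(\phi,\eta,\epsilon):=\sup_P\,
 \Pr\big\{P\{x:\phi(S,x)\ne\eta(x)\}>\epsilon\big\},
$$
where $P$ is a distribution on $X_t$, and $\Pr$ refers to the seed and to $n$
objects drawn independently from $P$. For $0<\delta<1$ the
\emph{sample complexity} is
\begin{align*}
 N(\phi,\eta,\delta,\epsilon)&:=\min\{N\ge1:
   \delta_n(\phi,\eta,\epsilon)\le\delta\text{ for all }n\ge N\},\\
 \NN_\phi(u,\delta)&:=\sup\{N(\phi,\eta,\delta,\epsilon):
   l(\eta)/\epsilon\le u\},
\end{align*}
with $\min\emptyset=\infty$. Asymptotic statements are for fixed $\phi$ and
$\delta$. In the proofs it is easier to use the error per bit of program,
$$
 \rho_\phi(n,\delta):=\min\{\rho\ge0:
   \delta_n(\phi,\eta,\rho\, l(\eta))\le\delta\text{ for all }\eta\}\le1 .
$$
By definition, $\NN_\phi(u,\delta)\le N$ if and only if
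$\rho_\phi(n,\delta)\le1/u$ for all $n\ge N$. Hence $\NN_\phi=O(u)$ is
equivalent to $\rho_\phi=O(1/n)$, and for each $m\ge1$
\begin{equation}\label{eq:invert}
 \NN_\phi(u,\delta)=O\Big(\frac{u^{1+1/m}}{\Lambda(u)}\Big)
 \iff
 \rho_\phi(n,\delta)=O\big((n\Lambda(n))^{-m/(m+1)}\big).
\end{equation}
The same equivalence holds with $o$ in place of $O$.

There is a simple way to spend the questions: locate the length of the shortest
consistent program on a geometric scale.

\begin{proposition}\label{prop:early}
{\rm(a)} For every total recursive $q$ there is a deterministic early
$q$-predictor $\phi$ such that, for all $n$ and $\delta$,
$$
 \rho_\phi(n,\delta)\le\Big(2+\ln\frac1\delta\Big)
   \frac{\lceil n^{2^{-q(n)}}\rceil}{n}.
$$
In particular, $\NN_\phi(u,\delta)=O(u)$ if $q(n)\ge\log\log n-O(1)$.

{\rm(b)} Let $q\ge1$ be constant, suppose that $r/(1-\delta)$ is not an integer,
and define $m$ by {\rm(\ref{eq:m})}. Then some early $q$-predictor has
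$\NN_\phi(u,\delta)=O(u^{1+1/m})$.

In both parts the oracle is the halting problem.
\end{proposition}
\begin{proof}
In (a) we may assume $r\ge1$, since otherwise the bound exceeds $1$, and we put
$m:=r$. In both parts $m\ge r$ and $\alpha:=r/m-(1-\delta)>0$. In (a) we have
$\alpha=\delta$.

Any partial recursive procedures $\psi_1,\dots,\psi_m$ can be combined by the
following \emph{selection rule}. Choose a uniformly random $r$-element set
$J\subseteq\{1,\dots,m\}$. Find the least $j\in J$ for which $\psi_j$ halts, or
find that there is none. There are $r+1=2^q$ possibilities, so binary search
does this with $q$ questions of the form ``does $\psi_i$ halt for some $i\in J$
with $i\le j$?''. Output the result of the selected procedure, or predict $0$
if there is none. No randomness is used when $m=r$.

Let $b:=\lceil n^{1/(m+1)}\rceil$, and apply this rule to the procedures
$\psi_j$ that search for the first member of $H_{t,b^j}$ consistent with $S$.
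Put $k:=l(\eta)$ and $\epsilon:=(2+\ln(1/\alpha))kb/n$. If $k>b^m$ then
$\epsilon>1$ and there is nothing to prove. Otherwise take the least $j\ge1$
with $k\le b^j$, so that $b^j\le kb$. With probability $r/m$ we have $j\in J$,
and then the output is a member of $H_{t,b^j}$ consistent with $S$. The
probability that some consistent member of this list has error greater than
$\epsilon$ is at most $2^{kb+1}e^{-\epsilon n}\le\alpha$. Therefore
$\delta_n(\phi,\eta,\epsilon)\le1-r/m+\alpha=\delta$. This proves (a), and (b)
follows by (\ref{eq:invert}).\qed
\end{proof}

Our main results say that early predictors cannot improve on this, whatever the
oracle, and that late predictors can gain at most a logarithm.

\begin{theorem}\label{th:main}
Let $q\ge1$ be constant, let $0<\delta<1$, and define $m$ by {\rm(\ref{eq:m})}.
\begin{enumerate}
\item[\rm(a)] No early $q$-predictor has $\NN_\phi(u,\delta)=o(u^{1+1/m})$.
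\item[\rm(b)] No late $q$-predictor has
 $\NN_\phi(u,\delta)=o(u^{1+1/m}/\log u)$.
\item[\rm(c)] For every $q$-predictor of either kind there is $c_0>0$ such that
 $\NN_\phi(u,\delta)\ge c_0(u/\log u)^{1+1/m}$ for all large $u$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:loglog}
If a $q$-predictor of either kind has $\NN_\phi(u,\delta)=O(u)$ for some
$0<\delta<1$, then $q(n)\ge\log\log n-O(1)$.
\end{theorem}

For instance, with one question the optimal exponent is $2$ for $\delta<1/2$,
it is $3/2$ for $1/2<\delta<2/3$, it is $4/3$ for $2/3<\delta<3/4$, and so on.

Both theorems also hold for \emph{active sampling}. Here each object of the
sample is chosen by a total recursive rule from $n$, $t$, the seed and the
previous examples, and the error is measured under the uniform distribution.

We prove two lemmas and then the theorems. The first lemma replaces the oracle
by a bounded number of changes of mind.

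\begin{lemma}\label{lem:approx}
For an early $q$-predictor $\phi$ one can compute sets of tables
$L_0(S)\subseteq L_1(S)\subseteq\dots$ such that $1\le|L_s(S)|\le r+1$ for all
$s$, and $\phi(S,\cdot)\in L_s(S)$ for all large $s$.

For a late $q$-predictor $\phi$ one can compute labels
$\phi_0(S,x),\phi_1(S,x),\dots$ that change at most $r$ times and equal
$\phi(S,x)$ for all large $s$.
\end{lemma}
\begin{proof}
In the early case, run the machine in parallel with all $2^q$ strings of
answers. At least one run prints a table on $X_t$. Let $L_s(S)$ consist of the
tables on $X_t$ that have appeared by $s$ steps after the first one.

In the late case, run the machine for $s$ steps, answering $1$ to a question if
the computation in question halts within $s$ steps, and $0$ otherwise. Call $s$
proper if this run outputs a label after at most $q$ questions. All large $s$
are proper and give $\phi(S,x)$. The answer strings of proper runs form a
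prefix-free set of strings of length at most $q$, so there are at most $2^q$ of
them. Where two such strings first differ, the same question was asked, and the
later run received the answer $1$. So these strings are lexicographically
non-decreasing in $s$. Each of them determines the output. Let $\phi_s(S,x)$ be
the output for the least proper $s'\ge s$.\qed
\end{proof}

For an integer $g\ge0$ let $\mu_r(g):=\E(B_g-r)^+$, where $B_g$ is the number of
heads in $g$ fair coin tosses. Extend $\mu_r$ linearly between integers. Since
$\mu_r(g+1)-\mu_r(g)=\frac12\Pr\{B_g\ge r\}$, this function is non-decreasing
and convex. Moreover,
\begin{equation}\label{eq:mu}
 g/2-r\le\mu_r(g)\le g/2,\qquad\text{and}\qquad \mu_r(g)>0\iff g>r .
\end{equation}

Fix a $q$-predictor $\phi$ and rational numbers $\delta,\gamma\in(0,1)$. Call a
tuple $(n,d_1,\dots,d_M)$ \emph{admissible} if all $d_i$ are powers of two,
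$2n\le d_1<4n$, and
\begin{equation}\label{eq:adm}
 d_{i+1}\le\frac{\gamma d_i}2\ \ (i<M),\qquad
 \gamma d_M\ge18\cdot4^M,\qquad
 \mu_r\big((1-\delta)M\big)>17\gamma M .
\end{equation}
There will be $d_1$ objects in all, and $\gamma d_i$ errors will be tolerated in
round $i$.

\begin{lemma}\label{lem:main}
There is an algorithm which, given an admissible tuple, prints sets
$F_1,\dots,F_j$ of tables on $X_t$, where $2^t=d_1$ and $1\le j\le M$, and then
runs forever. The printed sets have the following properties.
\begin{enumerate}
\item[\rm(i)] If $i<M$ then $\log|F_i|\le4d_{i+1}\Lambda(d_i/d_{i+1})$. If
 $F_M$ is printed then $|F_M|=1$.
\item[\rm(ii)] The last set $F_j$ contains a function $\eta$ with
 $\delta_n(\phi,\eta,\gamma d_j/d_1)>\delta$. This is witnessed by the uniform
 distribution on $X_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{eq:mu}) and (\ref{eq:adm}) we have $\gamma<1/34$ and $M\ge r+1$. Also
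$\sum_{i\le M}1/d_i\le2/d_M$. Put $d_{M+1}:=0$.

Let $w$ consist of the seed and of the randomness used to draw $n$ uniform
objects. For a table $f$, let the \emph{view} $v(f,w)$ be $w$ together with the
resulting sample labelled by $f$. We write $L_s(v)$ and $\phi_s(v,x)$ for the
approximations from Lemma~\ref{lem:approx}. We only use that $v(f,w)$ is
computable and does not change when $f$ is altered outside the sample. This is
also true for active sampling.

\smallskip\noindent\emph{A random target.}
Give each $x\in X_t$ a depth $\tau(x)\in\{1,\dots,M\}$ with
$\Pr\{\tau(x)\ge i\}=d_i/d_1$, and fair bits $\beta_1(x),\dots,\beta_M(x)$. All
these variables and $w$ are independent. Put
$$
 D_i:=\{x:\tau(x)\ge i\},\qquad f_i(x):=\beta_{\min(i,\tau(x))}(x).
$$
The target will be $f_M$. Note that $f_i=\beta_i$ on $D_i$, and that $f_i=f_M$
outside $D_{i+1}$. Let $v:=v(f_M,w)$, and let $U$ be the set of objects that do
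not occur in its sample. Then $|U|\ge d_1/2$.

The depths and bits will be fixed in $M$ portions $\omega_1,\dots,\omega_M$.
\begin{itemize}
\item For an early predictor, $\omega_1:=(\tau,\beta_1)$ and $\omega_i:=\beta_i$
for $i>1$. The set $F_i$ consists of all tables that agree with $f_i$ outside
$D_{i+1}$.
\item For a late predictor, $\omega_i:=(D_i,\beta_i)$. The set $F_i$ consists of
all tables that differ from $f_i$ on at most $2d_{i+1}$ objects, all lying in
$D_i$.
\end{itemize}
In both cases $\omega_{\le i}:=(\omega_1,\dots,\omega_i)$ determines $F_i$.

We will repeatedly use the following observation. Fixing $\omega_{\le i}$ or
$\tau$ imposes a separate condition on the depth and bits of each object.
Fixing $v$ imposes conditions only on $w$ and on the objects outside $U$. Thus
additional conditioning on $v$ leaves the data of the objects in $U$
independent, with unchanged distributions.

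\smallskip\noindent\emph{The algorithm.}
Say that $(f,w)$ is \emph{$i$-successful at stage $s$} if some table in
$L_s(v(f,w))$ (early case), or the table $\phi_s(v(f,w),\cdot)$ (late case),
differs from $f$ on at most $\gamma d_i$ objects.

The algorithm finds stages $0=s_0\le s_1\le\dots$ and uses the method of
conditional expectations. Once the number $s_i$ is known, it introduces a
\emph{penalty} $\Psi_i$. This is a computable non-negative rational function on
our finite probability space, specified below. Round $i=1,\dots,M$ has three
steps.
\begin{enumerate}
\item Fix a value of $\omega_i$, of positive conditional probability, that does
not increase the conditional expectation of $\Psi_0+\dots+\Psi_{i-1}$.
\item Print $F_i$.
\item Search for $s_i\ge s_{i-1}$ such that, for every $f\in F_i$, the pair
$(f,w)$ is $i$-successful at stage $s_i$ with probability at least $1-\delta$
over $w$.
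\end{enumerate}
Suppose that the search in round $j$ never ends. There are finitely many views
and objects, so at some stage $s\ge s_{j-1}$ all approximations have reached
their limits. The test fails at this stage for some $\eta\in F_j$, and this
$\eta$ satisfies (ii). It remains to prove (i) and to show that the $M$ rounds
cannot all be completed.

The penalties will have three properties.
\begin{enumerate}
\item[(P1)] $\Psi_0\ge1$ whenever $|D_i|>2d_i$ for some $i$.
\item[(P2)] The sum of the numbers $\E(\Psi_i\mid\omega_{\le i})$, over all
penalties introduced, is at most $17\gamma$. For $i=0$ the expectation is
unconditional.
\item[(P3)] Suppose that all rounds are completed, and let $G=G(w)$ be the set
of $i\in\{1,\dots,M\}$ for which $(f_M,w)$ is $i$-successful at stage $s_i$.
Then $\mu_r(|G|)\le M(\Psi_0+\dots+\Psi_M)$ for every $w$.
\end{enumerate}
Assume these for the moment. By step 1 and (P2), the conditional expectation of
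the total penalty never exceeds $17\gamma<1$. By (P1), every set $D_i$ that has
been fixed therefore has at most $2d_i$ elements. For $i<M$ this gives
$|F_i|\le2^{2d_{i+1}}$ in the early case, and
$$
 |F_i|\le\sum_{h\le2d_{i+1}}\binom{2d_i}{h}
 \le\Big(\frac{e\,d_i}{d_{i+1}}\Big)^{2d_{i+1}}
 \le\Big(\frac{d_i}{d_{i+1}}\Big)^{4d_{i+1}}
$$
in the late case. Since $F_M=\{f_M\}$, we have (i).

If all rounds are completed, the bounds $|D_{i+1}|\le2d_{i+1}$ also give
$f_M\in F_i$ for every $i$. Now only $w$ is random, and step 3 gives
$\E|G|\ge(1-\delta)M$. By Jensen's inequality and (P3),
$$
 \mu_r\big((1-\delta)M\big)\le\E\mu_r(|G|)\le17\gamma M ,
$$
contrary to (\ref{eq:adm}).

It remains to define the penalties. By Chebyshev's inequality, a binomial
variable with mean $\nu$ exceeds $2\nu$ with probability at most $1/\nu$, and is
at most $\nu/2$ with probability at most $4/\nu$. In particular, the event in
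(P1) has probability at most $2/d_M$.

\smallskip\noindent\emph{Penalties for an early predictor.}
Let $A_0$ be the event that $|D_i|>2d_i$ or $|D_i\cap U|<d_i/4$ for some
$i\le M$. Given $v$, the number $|D_i\cap U|$ is binomial with mean at least
$d_i/2$. Hence $\Pr A_0\le18/d_M$.

For $1\le i\le M$ let $A_i$ be the event that $|D_i\cap U|\ge d_i/4$ and that
$(f_M,w)$ is $i$-successful already at stage $s_{i-1}$. Given $\omega_{\le i-1}$,
$\tau$ and $v$, the values of $f_M$ on $D_i\cap U$ are independent fair bits,
while the list $L_{s_{i-1}}(v)$ is fixed. Suppose there are $h\ge d_i/4$ such
bits. Then $\gamma d_i\le h/4$, and by Chebyshev's inequality a fixed table gets
at most $h/4$ of them wrong with probability at most $4/h\le16/d_i$. The list
has at most $r+1\le M$ members, so
$\Pr(A_i\mid\omega_{\le i-1})\le16M/d_i$.

Put $\Psi_0:=1_{A_0}+1_{A_1}$, put $\Psi_i:=1_{A_{i+1}}$ for $1\le i<M$, and put
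$\Psi_M:=0$. Property (P1) is clear, and the sum in (P2) is at most
$(18+32M)/d_M\le\gamma$. If one of $A_0,\dots,A_M$ occurs, (P3) follows from
$\mu_r(|G|)\le M$. If none occurs, then $L_{s_i}(v)\ne L_{s_{i-1}}(v)$ for every
$i\in G$. The list grows at most $r$ times, so $|G|\le r$ and $\mu_r(|G|)=0$.

\smallskip\noindent\emph{Penalties for a late predictor.}
For $z\in Y^M$ let
$$
 Z_z:=\{x\in D_M\cap U:\ \beta_i(x)=\phi_0(v,x)\oplus z_i
 \text{ for }i=1,\dots,M\}.
$$
These sets are disjoint. Let $A_0$ be the event that $|D_i|>2d_i$ for some $i$,
or $|Z_z|<2^{-M}d_M/4$ for some $z$. Given $v$, each $|Z_z|$ is binomial with
mean at least $2^{-M}d_M/2$. Hence $\Pr A_0\le(2+8\cdot4^M)/d_M\le\gamma$. Put
$\Psi_0:=1_{A_0}$, so that (P1) holds.

For $i\ge1$ let $E_i:=\{x\in D_i\cap U:\phi_{s_i}(v,x)\ne\beta_i(x)\}$, and put
$$
 \Psi_i:=\begin{cases}
 \dfrac{8\,|E_i\cap D_M|}{M d_M}&\text{if }|E_i|\le2\gamma d_i,\\[2mm]
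 0&\text{otherwise.}\end{cases}
$$
The set $E_i$ is determined by $\omega_{\le i}$ and $v$. Given these, each of its
elements lies in $D_M$ with probability $d_M/d_i$. Hence
$\E(\Psi_i\mid\omega_{\le i})\le16\gamma/M$, which gives (P2).

If $A_0$ occurs, (P3) is again trivial, so assume that it does not. For $i\in G$
the table $\phi_{s_i}(v,\cdot)$ differs from $f_i$ on at most
$\gamma d_i+|D_{i+1}|\le2\gamma d_i$ objects. So the first case in the
definition of $\Psi_i$ applies. For $x\in Z_z$ compare the two sequences
$$
 \phi_0(v,x),\ \big(\phi_{s_i}(v,x)\big)_{i\in G}
 \qquad\text{and}\qquad
 \phi_0(v,x),\ \big(\beta_i(x)\big)_{i\in G},
$$
with $G$ in increasing order. The first changes value at most $r$ times. The
second changes value $\mathrm{alt}(z)$ times, where $\mathrm{alt}(z)$ is the
number of changes in $0,(z_i)_{i\in G}$. Altering one term of a sequence alters
the number of changes by at most two. Therefore $x\in E_i$ for at least
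$(\mathrm{alt}(z)-r)^+/2$ indices $i\in G$. For uniform $z$, the number
$\mathrm{alt}(z)$ is distributed as $B_{|G|}$. Summing over $x$, we obtain
$$
 \sum_{i\in G}|E_i\cap D_M|
 \ge\sum_{z\in Y^M}\frac{2^{-M}d_M}{4}\cdot\frac{(\mathrm{alt}(z)-r)^+}{2}
 =\frac{d_M}8\,\mu_r(|G|),
$$
and (P3) follows.\qed
\end{proof}

The function $\eta$ in (ii) can be computed from $n$, the number
$d_1+\dots+d_M$ (whose binary digits give all the $d_i$), the index $j$, and the
position of $\eta$ in $F_j$. Put $R(n):=4n\rho_\phi(n,\delta)$. Then (ii) and
(\ref{eq:length}) give
\begin{equation}\label{eq:key}
 \gamma d_j<R(n)\,l(\eta),\qquad l(\eta)\le c\,(\log|F_j|+\log n).
\end{equation}
Here $c$ depends on $\phi$, $\delta$ and $\gamma$, but not on the tuple.

\medskip\noindent\emph{Proof of Theorem~\ref{th:main}.}
Let $M:=m+1\ge2$, so that $(1-\delta)M>r$. Increasing $\delta$ does not increase
the sample complexity. We may therefore replace $\delta$ by a slightly larger
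rational number that satisfies the same inequality. By (\ref{eq:mu}) we can fix
a rational $\gamma>0$ satisfying the last condition in (\ref{eq:adm}).

Suppose that (a) or (b) fails. By (\ref{eq:invert}), for $n\ge2$,
$$
 R(n)=\xi(n)\,n^{1/M}\Lambda(n)^{1/M-1},\qquad\text{where }\xi(n)\to0 .
$$
Let $a$ range over powers of two, and let $b$ range over numbers of the form
$2^{2^h}$. Consider the tuple given by
$$
 d_i:=\frac{a\,b^{M+1-i}}{\Lambda(b)},\qquad n:=d_1/2 .
$$
There is $b_0$, independent of $a$, such that for $b\ge b_0$ this tuple is
admissible and $n\ge b$. Then $\Lambda(n)\ge\Lambda(b)$, so
\begin{equation}\label{eq:R}
 R(n)\le\xi(n)\,a^{1/M}\,b/\Lambda(b).
\end{equation}

First fix $a$ and let $b$ grow. Suppose that the last set printed is $F_j$ with
$j<M$. For large $b$ we have $\log n\le ab\le d_{j+1}\Lambda(b)$, and hence
$l(\eta)\le5c\,d_{j+1}\Lambda(b)$. Since $d_j=b\,d_{j+1}$, inequalities
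(\ref{eq:key}) and (\ref{eq:R}) give $\gamma<5c\,\xi(n)a^{1/M}$. This is false
for large $b$. Thus for each $a$ there is $b\ge b_0$ for which the algorithm
prints $F_M$.

Now, given $a$, run the algorithm for all $b\ge b_0$ in parallel, and take the
first run that prints $F_M=\{\eta_a\}$. The table $\eta_a$ is computed from $a$
alone, so $l(\eta_a)\le c'(\log a+1)$ with $c'$ independent of $a$. The set $F_M$
is necessarily the last one of its run. So the first inequality in
(\ref{eq:key}) applies to $\eta_a$, with $d_M=ab/\Lambda(b)$. Together with
(\ref{eq:R}) it gives
$$
 \gamma a<c'\,(\log a+1)\,a^{1/M}\sup_{n\ge2}\xi(n).
$$
As $M\ge2$, this is false for large $a$. We have proved (a) and (b).

For (c), take any large $n$. Let $d_1$ be the power of two in $[2n,4n)$, let $b$
be the largest power of two with $b^M\le d_1$, and put $d_i:=d_1b^{1-i}$. Then
$d_M\ge b$ and the tuple is admissible. Whatever $j$ is, (i) and (\ref{eq:key})
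give $l(\eta)\le5c\,(d_j/b)\log n$, and hence $R(n)>\gamma b/(5c\log n)$. Since
$b\ge n^{1/M}/2$, it follows that $\rho_\phi(n,\delta)$ is at least a positive
constant times $n^{-m/(m+1)}/\log n$ for all large $n$. For small enough $c_0$
and large $u$, the sample size $n=\lceil c_0(u/\log u)^{1+1/m}\rceil$ therefore
has $\rho_\phi(n,\delta)>1/u$. Thus $\NN_\phi(u,\delta)>n$.\qed

\medskip\noindent\emph{Proof of Theorem~\ref{th:loglog}.}
We may assume that $\delta$ is rational. By hypothesis $R(n)\le R_0$ for some
constant $R_0$. Put $\gamma:=(1-\delta)/100$, take $c$ from (\ref{eq:key}), and
fix a power of two $b\ge2/\gamma$ with $5cR_0\log b<\gamma b$. For large $n$, let
$d_1$ be the power of two in $[2n,4n)$, and put
$$
 M:=\Big\lfloor\frac{\log n}{4\log b}\Big\rfloor,\qquad d_i:=d_1b^{1-i}.
$$
Then $4^M\le n^{1/4}$ and $d_M\ge n^{3/4}$, so the first two conditions in
(\ref{eq:adm}) hold.

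Suppose that $r\le(1-\delta)M/4$. By (\ref{eq:mu}),
$\mu_r((1-\delta)M)\ge(1-\delta)M/4>17\gamma M$, so the tuple is admissible. Let
$F_j$ be the last set printed. If $j<M$, then (\ref{eq:key}) gives
$$
 \gamma d_j<cR_0(4d_{j+1}\log b+\log n)\le5cR_0\,d_{j+1}\log b<\gamma d_j .
$$
If $j=M$, it gives $\gamma n^{3/4}<cR_0\log n$. Both are impossible for large
$n$. Hence $2^{q(n)}>(1-\delta)M/4$ for all large $n$, and the theorem
follows.\qed

\section{On tightness of the lower bounds}\label{sec:tight}
Proposition~\ref{prop:early} matches Theorem~\ref{th:main}(a) and
Theorem~\ref{th:loglog}. We now show that the logarithm in
Theorem~\ref{th:main}(b) can indeed be gained. After that we examine the role of
the definitions.

\begin{proposition}\label{prop:late}
Let $q\ge1$ be constant, suppose that $r/(1-\delta)$ is not an integer, and
define $m$ by {\rm(\ref{eq:m})}. Then some late $q$-predictor has
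$\NN_\phi(u,\delta)=O(u^{1+1/m}/\log u)$. For $\delta<2^{-q}$ the predictor is
deterministic and does not depend on $\delta$.
\end{proposition}

A procedure used by a late predictor may stay silent on doubtful objects. We use
this to make its wrong answers rarer than those of the first consistent program.

Let $g_1,g_2,\dots$ be the list $H_{t,\kappa}$, let $p\ge1$ be an integer, and
put $\lambda:=2^{-p}$. The \emph{weight} of a function on a sample is
$\lambda^e$, where $e$ is the number of examples it mislabels, counted with
multiplicity. The \emph{vote} $V_\kappa(S,x)$ reads the list until the total
weight on $S$ of the functions read first reaches $1$. It answers $y$ if those of
them with $g_j(x)\ne y$ have total weight less than $\lambda/2$. At most one $y$
has this property. If none has, or if the total weight never reaches $1$, the
vote is \emph{silent}, that is, it diverges. Thus the vote is partial recursive.

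\begin{lemma}\label{lem:vote}
Put $\Delta_\kappa:=1+(\kappa+1)/p$. Let $x$ and the $n$ objects of $S$ be
independent with a common distribution, and let $S$ be labelled by $\eta$. Then
$V_\kappa(S,x)$ gives the wrong answer $1-\eta(x)$ with probability at most
$2\Delta_\kappa/(n+1)$. If $l(\eta)\le\kappa$, it is silent with probability at
most $4^{p+1}\Delta_\kappa/(n+1)$.
\end{lemma}
\begin{proof}
We use a leave-one-out argument. Fix a sample $T$ of $n+1$ examples $(x_i,y_i)$
labelled by $\eta$, and let $T^i$ be $T$ without its $i$th example. By symmetry,
it suffices to bound the number of $i$ for which $V_\kappa(T^i,x_i)$ is wrong,
and the number for which it is silent.

Let $e_j$ be the number of errors of $g_j$ on $T$, and put
$$
 W_s:=\sum_{j\le s}\lambda^{e_j},\qquad
 W_s^i:=\sum_{j\le s:\ g_j(x_i)\ne y_i}\lambda^{e_j}.
$$
The weight of $g_j$ on $T^i$ is $\lambda^{e_j}$ if $g_j(x_i)=y_i$, and
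$\lambda^{e_j-1}$ otherwise. The distribution $(\lambda^{e_j}/W_s)_{j\le s}$ has
entropy at most $\kappa+1$, which means that
$$
 \log W_s+\frac p{W_s}\sum_{j\le s}e_j\lambda^{e_j}\le\kappa+1 .
$$
Consequently
\begin{equation}\label{eq:entropy}
 \sum_{i=1}^{n+1}W^i_s=\sum_{j\le s}e_j\lambda^{e_j}\le\Delta_\kappa W_s
 \qquad\text{whenever }W_s\ge\lambda .
\end{equation}

Suppose that $V_\kappa(T^i,x_i)$ reads $s_i$ functions and gives the wrong
answer. Then $W_{s_i}\ge\lambda$. So the least $s$ with $W_s\ge\lambda$ exists
and is at most $s_i$. This $s$ does not depend on $i$. Among the first $s_i$
functions, those that are right on $x_i$ have total weight less than $\lambda/2$,
on $T^i$ and hence on $T$. Therefore $W_s^i>W_s-\lambda/2\ge W_s/2$. By
(\ref{eq:entropy}) there are at most $2\Delta_\kappa$ such indices $i$.

If $l(\eta)\le\kappa$, the list contains a function of weight $1$. This time let
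$s$ be the least number with $W_s\ge1$. Then $W_s<2$, and every vote
$V_\kappa(T^i,x_i)$ reads at most $s$ functions. If this vote is silent, the
functions it has read that are wrong on $x_i$ have total weight at least
$\lambda/2$ on $T^i$. Hence $W_s^i\ge\lambda^2/2$. By (\ref{eq:entropy}) there
are at most $4\Delta_\kappa/\lambda^2$ such indices $i$.\qed
\end{proof}

\noindent\emph{Proof of Proposition~\ref{prop:late}.}
Let $p\ge1$ be the least integer for which $b:=8^p$ satisfies
$b^{m+1}\ge n\lceil\log n\rceil$. Then $p=\Theta(\log n)$ and
$b^{m+1}=\Theta(np)$. For $1\le j\le m$ let $\psi_j(S,x)$ run the votes
$V_\kappa(S,x)$ for $\kappa=1,2,4,\dots,b^j$ in parallel and return the first
answer. Combine $\psi_1,\dots,\psi_m$ by the selection rule from the proof of
Proposition~\ref{prop:early}, and again put $\alpha:=r/m-(1-\delta)>0$.

By (\ref{eq:invert}) it suffices to show that the error is $O(k/b^m)$ with
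probability at least $1-\delta$, where $k=l(\eta)$ and the constant does not
depend on $\eta$ or $P$. We may assume $k\le b^m$. Take the least $j\ge1$ with
$k\le b^j$, so that $b^j\le kb$. Let $\kappa^*$ be the least power of two with
$\kappa^*\ge k$. Then $\kappa^*\le b^j$ and $\Delta_{\kappa^*}\le3k$.

Let $Q(S)$ be the set of objects on which $V_{\kappa^*}$ is silent or one of the
votes used by $\psi_j$ is wrong. If $j\in J$ and $x\notin Q(S)$, then
$\psi_j(S,x)$ halts. The prediction then comes from some $\psi_i$ with $i\le j$,
and so it is correct. The procedure $\psi_j$ uses at most $3pm+1$ votes, and
their indices $\kappa$ add up to at most $2kb$. Since
$\Delta_\kappa\le1+2\kappa/p$, Lemma~\ref{lem:vote} gives
$$
 (n+1)\,\E P(Q(S))\le2(3pm+1)+\frac{8kb}p+12k\,4^p=O\Big(\frac{kb}p\Big),
$$
where we used $p\le4^p\le b/p$. By Markov's inequality, with probability at least
$1-\alpha$ we have $P(Q(S))=O(kb/(np))=O(k/b^m)$. The total probability of
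failure is at most $1-r/m+\alpha=\delta$. If $\delta<2^{-q}$ then $m=r$, so the
construction uses neither randomness nor $\delta$.\qed

\medskip
The case $q=1$ can be stated without oracles. Call a partial recursive function
of $S$, $x$ and possibly a seed a \emph{partial predictor}, and count divergence
as an error. The next statement shows what becomes of Ryabko's theorem when
totality is dropped from its hypotheses.

\begin{corollary}
Let $0<\delta<1/2$. Some deterministic partial predictor has
$\NN_\phi(u,\delta)=O(u^2/\log u)$, and no partial predictor has
$\NN_\phi(u,\delta)=o(u^2/\log u)$.
\end{corollary}
\begin{proof}
For the upper bound take $\psi_1$ from the last proof, with $m=1$. It halts with
the right answer outside $Q(S)$. Conversely, asking whether a partial predictor
halts with a value in $Y$ turns it into a late $1$-predictor without increasing
its error. So Theorem~\ref{th:main}(b) applies.\qed
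\end{proof}

One might suspect that the lower bounds are caused by merging $k$ and $\epsilon$
into one parameter. However, a constant number of questions does not give a bound
linear in $k$ even if the dependence on $\epsilon$ is arbitrary.

\begin{proposition}
Let $q$ be constant and $0<\delta<1$. For every $q$-predictor $\phi$ of either
kind there is $\epsilon>0$ such that
$\sup_\eta N(\phi,\eta,\delta,\epsilon)/l(\eta)=\infty$.
\end{proposition}
\begin{proof}
Suppose that $N(\phi,\eta,\delta,\epsilon)\le K(\epsilon)\,l(\eta)$ for all
$\eta$ and $\epsilon$, with $K(\epsilon)$ finite. We may assume that $\delta$ is
rational. Fix an integer $M>r/(1-\delta)$ and a rational $\gamma>0$ satisfying
the last condition in (\ref{eq:adm}), and take $c$ from (\ref{eq:key}). Put
$\theta_1:=1$, and choose negative powers of two $\theta_2,\dots,\theta_M$ in
turn so that
$$
 \theta_{i+1}\le\gamma\theta_i/2,\qquad
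 16c\,K(\gamma\theta_i)\,\theta_{i+1}\log(1/\theta_{i+1})\le1 .
$$
If $n$ is a large power of two, the numbers $d_i:=2n\theta_i$ give an admissible
tuple. The function $\eta\in F_j$ from Lemma~\ref{lem:main} satisfies
$$
 l(\eta)\le\frac n{2K(\gamma\theta_j)}+c\log n\le\frac n{K(\gamma\theta_j)}
$$
for large $n$. Hence $n\ge N(\phi,\eta,\delta,\gamma\theta_j)$, which contradicts
(ii).\qed
\end{proof}

Three features of the definitions cannot be dropped. First, late predictors
cannot be given an arbitrary oracle. One question to the graph of the
shortest-program predictor would reproduce its prediction.

Second, the predictor must not be told $k$ or $\epsilon$. Otherwise a single
question, whether $H_{t,k}$ or $H_{t,\lfloor\epsilon n/2\rfloor}$ respectively
contains a consistent function, gives a linear bound. The questions in our
theorems are thus the cost of adapting to an unknown length and accuracy, which
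the shortest-program rule does automatically.

Third, our definition of $N$ asks for success at all larger sample sizes, whereas
the one in \cite{rya} takes the first successful size. Ryabko's upper and lower
bounds hold under either definition. For $q\ge1$ the difference matters, because
a single sample size can be used to communicate $k$. Indeed, let the predictor
ask whether $H_{t,\kappa}$ contains a consistent function, where $\kappa$ is the
largest power of two dividing $n$, and output the first such function if it does.
Take the power of two $\kappa\in[k,2k)$. Then the predictor succeeds at the least
odd multiple of $\kappa$ above $(\kappa+1+\ln(1/\delta))/\epsilon$. Choosing this
size requires knowing $k$.

Finally, we have not found the optimal order at the isolated values of $\delta$
for which $r/(1-\delta)$ is an integer $m$. At these values
Theorem~\ref{th:main} gives an exponent of at least $1+1/m$, and
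Proposition~\ref{prop:early}, applied with a slightly smaller $\delta$, gives at
most $1+1/(m-1)$.

\end{document}
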